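\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Reward Transfer Needs Feedback:\\ A Tight Lower Bound on Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hao} transfer a reward from expert demonstrations to a new environment by solving the source and target Bellman equations jointly. We determine how much of this coupling is necessary. The source equation does not involve the target, so with unlimited data one message from source to target would suffice. With finite data this fails. Under the assumptions of their coupled guarantee, every method with a fixed number of bit-limited feedback rounds needs a source sample exponential in the source horizon, whereas the coupled estimator needs a polynomial one. To attain the coupled rate from $n$ samples with polynomially many bits, the necessary and sufficient number of rounds is, up to universal constants,
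\[
\frac{\sqrt{\kappa_2(1+B/\tau_2)}}{1-\gamma_2}\,\log n .
\]
Here $\gamma_2$, $\kappa_2$, $\tau_2$ and $B$ are the target discount, coverage coefficient, temperature and value bound. The lower bound is information-theoretic and holds even when the target dynamics are known.
\end{abstract}

\section{Introduction}

Much of the appeal of inverse reinforcement learning (IRL) is that a reward is portable. A hospital can fit a reward to its clinicians' decisions and hand it to a second hospital, which optimizes it for its own patients. \citet{hao} argue that this modular workflow is statistically wasteful, and they propose a coupled estimator that fits the reward and the target value together. Their theoretical case is a term that appears in the local expansion of the modular estimator and not in that of the coupled one. Their global bounds for the two estimators have the same rate, and they give no lower bound.

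It is therefore open whether their guarantee can be had without coupling. The population equations are triangular: the source determines the reward, and the reward determines the target value. One might expect a better source stage, or a single correction sent back from the target, to do as well as the joint solution.

We show that neither does. A finite source sample can leave many rewards plausible, and which one is correct can depend on the target dynamics. The two sides can then locate it only through a long exchange. We determine the length of that exchange.

\textbf{Contributions.}
\begin{itemize}
\item We prove a lower bound on value error and regret for every bit-limited method with $k$ rounds of target-to-source feedback (Theorem~\ref{thm:lower}).
\item We deduce an exponential gap in sample complexity between coupled transfer and any fixed number of rounds, including modular transfer (Corollary~\ref{cor:modular}).
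\item We give a protocol whose error contracts geometrically to the coupled rate. It works with arbitrary finite classes and needs no Bellman completeness (Theorem~\ref{thm:upper}).
\item The resulting round bounds match in sample size, horizon, coverage and temperature simultaneously (Theorem~\ref{thm:rounds}).
\end{itemize}

\section{Problem Setup: Reward Transfer Between Two Sites}
\label{sec:setup}

\paragraph{Environments.} We use the model of \citet{hao}. The source and target share finite state and action spaces. They have kernels $P_1,P_2$, discounts $\gamma_1,\gamma_2\in(0,1)$, temperatures $1$ and $\tau_2$, and full-support reference policies $\pi_{1,\rm ref},\pi_{2,\rm ref}$. Write $(\pi q)(s)=\sum_a\pi(a\mid s)q(s,a)$, $(\Pi_\pi q)(s,a)=(\pi q)(s)$ and $P_j^\pi q=P_j(\pi q)$.

\paragraph{Data.} The datasets $\mathcal D_1,\mathcal D_2$ are independent, and $\mathcal D_j$ holds $n_j$ i.i.d.\ transitions $(s,a,s')\sim\rho_j\times P_j$. Each $\rho_j$ has full support. Let $\mathsf d_j^\pi=(1-\gamma_j)\sum_{t\ge0}\gamma_j^t\rho_j(P_j^\pi)^t$ be the discounted occupancy started from $\rho_j$.

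\paragraph{Expert.} Source actions follow a known expert policy $\pi_{b1}$. Fix an anchor policy $\mu$, an anchor function $g$ and a shift $C$. With $u=\log(\pi_{b1}/\pi_{1,\rm ref})-g$, define
\[
q_1^\star=u+\gamma_1P_1^\mu q_1^\star,\qquad r[q_1]=(I-\Pi_\mu)q_1+g+C,\qquad r^\star=r[q_1^\star].
\]
The expert is then soft-optimal for $r^\star-C$, with value function $-\mu q_1^\star$.

\paragraph{Learning objective.} Let $\Omega(q)=\tau_2\log(\pi_{2,\rm ref}\,e^{q/\tau_2})$ and $\pi_q(a\mid s)\propto\pi_{2,\rm ref}(a\mid s)e^{q(s,a)/\tau_2}$. We estimate the solution of
\[
q_2^\star=r^\star+\gamma_2P_2\Omega(q_2^\star)
\]
in the $L_2(\rho_2)$ norm. The optimal policy is $\pi_2^\star=\pi_{q_2^\star}$. The regret of $\pi$ is $\mathrm{Reg}(\pi)=\E_{\rho_2}[V_2^{\pi_2^\star}(s)-V_2^\pi(s)]$, where $V_2^\pi$ is the KL-regularized target value.

\subsection{Dual certificates}

The coupled guarantee rests on two multipliers, defined by requiring, for all $h$,
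\begin{align}
\langle l_2^\star,(I-\gamma_2P_2^{\pi_2^\star})h\rangle_{\rho_2}&=\langle q_2^\star,h\rangle_{\rho_2},\label{eq:l2}\\
\langle l_1^\star,(I-\gamma_1P_1^\mu)h\rangle_{\rho_1}&=\langle l_2^\star,(I-\Pi_\mu)h\rangle_{\rho_2}.\label{eq:l1}
\end{align}
These are the certificates of \citet{hao} with source penalty $\beta=0$, the case used in their main finite-sample theorem. Given a reward bound $R$ and a coverage coefficient $\kappa_2$, set
\[
H=\frac1{1-\gamma_2},\qquad B=RH,\qquad \ell=\kappa_2HB,\qquad \Lambda=H\sqrt{\kappa_2(1+B/\tau_2)} .
\]

\begin{assumption}[Coupled realizability]\label{ass:main}
\leavevmode
\begin{enumerate}
\item Known classes $\mathcal Q_1,\mathcal Q_2,\mathcal L_1,\mathcal L_2$, each of size at most $N$ with $N\ge2$, contain $q_1^\star,q_2^\star,l_1^\star,l_2^\star$ respectively. The function $u$ and the members of $\mathcal Q_1\cup\mathcal L_1$ are bounded by $B_1$.
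\item $R/2\le r^\star\le R$.
\item $\mathsf d_2^{\pi_2^\star}\le\kappa_2\rho_2$, where $\kappa_2\ge R/(H\tau_2)$.
\end{enumerate}
\end{assumption}

Item 2 fixes the shift. If the unshifted reward is bounded by $R/4$, then $C=3R/4$ works; \citet{hao} ask only for $r^\star\ge0$. The last inequality in item 3 matters only at very low temperature, and it can be met by enlarging $\kappa_2$.

The assumption gives $B/2\le q_2^\star\le B$. Expanding \eqref{eq:l2} in a Neumann series gives $B/2\le l_2^\star\le\ell$. We delete all candidates for which $r[q_1]$, $q_2$ or $l_2$ leaves the corresponding range. Throughout, $c$ denotes a positive constant that depends only on $(\gamma_2,\tau_2,R,\kappa_2,B_1)$ and may change between lines.

Theorem 6.2 of \citet{hao} bounds the squared error of the coupled estimator, with probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:rate}
\sqrt{\log(N/\delta)/n_1}+\sqrt{\log(N/\delta)/n_2}.
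\end{equation}
The multiple is polynomial in the horizons, ranges and coverage coefficients. The modular half of that theorem assumes a different source certificate, with $\langle q_1^\star,h\rangle_{\rho_1}$ on the right of \eqref{eq:l1}. We ask what can be done under the coupled assumption.

\subsection{Feedback protocols}

A source site holds $\mathcal D_1$ and a target site holds $\mathcal D_2$. The classes and every ingredient of the model except $P_1$ and $P_2$ are public. This includes $\rho_1$ and $\rho_2$.

A \emph{$(k,b)$-protocol} consists of $2k+1$ alternating messages, the first and last of which are sent by the source. Their lengths are fixed in advance and total at most $b$ bits. The target then outputs $\widehat q_2$ or a policy $\widehat\pi_2$. Computation and shared randomness are unrestricted, and the output need not belong to any class.

Thus $k$ counts rounds of feedback. The modular estimator has $k=0$ and $b=\lceil\log_2N\rceil$.

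\section{A Lower Bound for Transfer with Limited Feedback}
\label{sec:lower}

In this section and Section~\ref{sec:rounds}, fix any $\gamma_2\in[1/2,1)$, $\tau_2>0$, $R>0$, $\kappa_2\ge\max\{12,R/(H\tau_2)\}$ and $B_1\ge\max\{2,20\ell\}$.

\begin{theorem}[Error after $k$ rounds]\label{thm:lower}
Let $\gamma_1\in(0,1)$, $K\ge2$ and $\alpha=6\log_K(1/\gamma_1)$. Let $n_1\ge1$, $k\ge0$ and $L=2k+3$. Suppose the integer $d\ge2$ satisfies
\begin{equation}\label{eq:budget}
b+L\log d\le d/(25L^2).
\end{equation}
There is a family of two-action instances with the same public information, with $N\le d^L$, and with the following properties.
\begin{enumerate}
\item[(a)] Every instance satisfies Assumption~\ref{ass:main} and, for every policy $\pi$,
\[
\mathsf d_1^\mu\le28K\rho_1,\quad \mathsf d_2^\pi\le\kappa_2\rho_2,\quad \mathsf d_2^\pi\le20\rho_1,\quad\rho_2\le20\rho_1,\quad\pi_{b1}\ge\tfrac14 .
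\]
\item[(b)] For every $(k,b)$-protocol, even one whose target site is told $P_2$, there is an instance on which, with probability at least $2/3$,
\[
\|\widehat q_2-q_2^\star\|_{\rho_2}^2\ \ge\ c\,\gamma_1^{12}\,(20n_1)^{-\alpha}\,e^{-201k/\Lambda}.
\]
The same statement holds for $\mathrm{Reg}(\widehat\pi_2)$.
\end{enumerate}
\end{theorem}

Part (a) implies every coverage condition of \citet{hao}, so the coupled estimator attains \eqref{eq:rate} on this family. By part (b), a method with few rounds converges no faster than $n_1^{-\alpha}$, and $\alpha$ can be arbitrarily small. The permitted communication is of order $N^{1/L}/L^2$, while naming a reward takes only $\log_2N$ bits.

\begin{corollary}[Exponential cost of bounded feedback]\label{cor:modular}
Let $\gamma_1\ge1/2$ and $K=2$, and fix $k,b,d$ satisfying \eqref{eq:budget}. Suppose a $(k,b)$-protocol has squared error below $\varepsilon$ with probability at least $1/2$ on every instance that satisfies (a) with $N\le d^L$. Then
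\[
n_1\ge\frac1{20}\left(\frac{c\,e^{-201k/\Lambda}}{\varepsilon}\right)^{1/(12(1-\gamma_1))}.
\]
\end{corollary}

For example, $k=0$, $d=10^5$ and $b=50$ satisfy \eqref{eq:budget}, and $d^3<2^{50}$. The corollary then covers every source stage that returns a member of $\mathcal Q_1$, followed by any target stage. Such methods need exponentially many samples in $1/(1-\gamma_1)$, although the class sizes and coverage coefficients are constant. The coupled estimator needs $\mathrm{poly}(1/(1-\gamma_1))\,\varepsilon^{-2}$.

\subsection{Idea of the construction}

The target is a sequence of small cells, each with two \emph{ports} that carry unknown rewards. The source dynamics join the output port of each cell to the input port of the next. Source data reveal that the rewards at joined ports are opposite, but a planted gadget hides their values.

The certificate $l_1^\star$ does not depend on the planted structure provided that $l_2^\star$ agrees at joined ports. This matching condition is a second-order recurrence along the sequence. It carries a public reward at the first port to the last cell, and shrinks it by only a factor $e^{-O(1/\Lambda)}$ per cell.

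Finally, each state carries $d$ bits, and each reward depends on one of them. The target dynamics permute the bits within a cell, and the source dynamics permute them between cells. To find the relevant bit in the last cell, the sites must follow a pointer back and forth.

\section{A Matching Protocol for Offline Reward Transfer}
\label{sec:upper}

Each site first reduces its data to a finite set of plausible pairs $w=(r,l)$, consisting of a reward and a target multiplier. The sites then approach a common element of the two sets.

\subsection{Local tests}

Let $\epsilon=c\sqrt{\log(N/\delta)/\min(n_1,n_2)}$ with $c$ large enough. A superscript $+$ means evaluation at the next state $s'$.

The source keeps the set $\mathcal V$ of those $q_1\in\mathcal Q_1$ for which, for all $l_1\in\mathcal L_1$, the sample mean of $l_1\{u+\gamma_1(\mu q_1)^+-q_1\}$ lies in $[-\epsilon,\epsilon]$. It forms
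\[
\mathcal W_1=\{(r,l)\in r[\mathcal V]\times\mathcal L_2:\ |\langle l,r'-r\rangle_{\rho_2}|\le2\epsilon\ \text{ for all }r'\in r[\mathcal V]\}.
\]

For a triple $z=(r,q,l)\in r[\mathcal Q_1]\times\mathcal Q_2\times\mathcal L_2$, define the primal and dual residuals under $\rho_2\times P_2$:
\[
\mathcal E_z^{\rm p}(f)=\E[f\{r+\gamma_2\Omega(q)^+-q\}],\qquad
\mathcal E_z^{\rm d}(f)=\E[l\{f-\gamma_2(\pi_qf)^+\}-qf].
\]
The test functions $f$ are
\begin{equation}\label{eq:tests}
1,\quad l,\quad q-q',\quad(q-q')^2,\quad l/l',\quad\log(l/l'),\quad l(r-r'),
\end{equation}
formed from all pairs of triples. The target keeps the set $\mathcal Z$ of triples whose empirical residuals all lie in $[-\epsilon,\epsilon]$. It sets $\mathcal W_2=\{(r,l):(r,q,l)\in\mathcal Z\}$.

\begin{lemma}[Geometry of the plausible sets]\label{lem:geometry}
Write $G=\langle l-l',r-r'\rangle_{\rho_2}$. With probability at least $1-\delta$, the following hold. The true triple is in $\mathcal Z$, and $w^\star=(r^\star,l_2^\star)$ is in $\mathcal W_1$. Any two members of $\mathcal W_1$ have $|G|\le4\epsilon$. Any two members of $\mathcal Z$ satisfy
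\begin{align}
\|q-q'\|_{\rho_2}^2&\le G+c\epsilon,\label{eq:g1}\\
\E_{\rho_2}[(l-l')\log(l/l')]&\le(2\Lambda^2/\ell)\,G+c\epsilon,\label{eq:g2}\\
\E_{\rho_2}[(l+l')(r-r')^2]&\le12\ell\,G+c\epsilon.\label{eq:g3}
\end{align}
\end{lemma}

The same quantity $G$ nearly vanishes on the source set and controls distance on the target set. In particular, any triple in $\mathcal Z$ with $(r,l)\in\mathcal W_1$ attains \eqref{eq:rate}. A single $N$-bit message listing $\mathcal V$ therefore suffices. So at $k=0$, the budget in Theorem~\ref{thm:lower} has the correct, polynomial, dependence on $N$.

\subsection{Messages}

Let $\lambda=\Lambda/(3\ell)$. On the box $\mathcal W=\{(r,l):R/2\le r\le R,\ B/2\le l\le\ell\}$, define
\[
\Phi_\pm(r,l)=\E_{\rho_2}\bigl[\lambda lr^2+(8/\lambda)\,l\log l\pm rl\bigr].
\]
Both functions are convex (Appendix~\ref{app:upper}). Let $D_\pm(v,w)=\Phi_\pm(v)-\Phi_\pm(w)-\langle\nabla\Phi_\pm(w),v-w\rangle$ be their Bregman divergences. Set
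\[
\theta=1-\frac1{39\Lambda},\qquad\eta=\frac1{468\Lambda},\qquad m=\lceil(6\kappa_2H/\eta)^2\rceil .
\]
Each message is an average of $m$ members of the sender's set, with repetition allowed, and is sent as a list of indices. Fix a public $w_0\in\mathcal W$. The source sends $w'_0,\dots,w'_k$ and the target sends $w_1,\dots,w_k$, where
\begin{align*}
w_t'&\in\arg\min_{w}\max_{v\in\mathcal W_1}\{D_+(v,w)-e^{3\eta}D_-(v,w_t)\},\\
w_{t+1}&\in\arg\min_{w}\max_{v\in\mathcal W_2}\{D_-(v,w)-\theta e^{3\eta}D_+(v,w_t')\}.
\end{align*}
Each minimum is over the sender's averages. The target outputs the $q$-component of a triple in $\mathcal Z$ that minimizes $D_+((r,l),w_k')$. A site whose set is empty acts arbitrarily.

\begin{theorem}[Geometric convergence to the coupled rate]\label{thm:upper}
Under Assumption~\ref{ass:main}, each message has $2m\lceil\log_2N\rceil$ bits, and with probability at least $1-\delta$,
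\[
\|\widehat q_2-q_2^\star\|_{\rho_2}^2\le c\left\{e^{-k/(78\Lambda)}+\sqrt{\frac{\log(N/\delta)}{\min(n_1,n_2)}}\right\}.
\]
\end{theorem}

The message length depends on neither the state space nor the sample sizes. The potentials weight reward error by the multiplier, as \eqref{eq:g2} and \eqref{eq:g3} do. Replacing those weights by their extreme values would cost a further factor $\sqrt{\kappa_2H}$ in the number of rounds.

\section{Round Complexity of Coupled Transfer}
\label{sec:rounds}

\begin{theorem}[Tight number of rounds]\label{thm:rounds}
Fix $\gamma_1\in(0,1)$, an exponent $\upsilon\ge1$ and a sufficiently large constant $A$. Let $n_1=n_2=n$ and $(\log n)^3\le\log N\le n^{1/4}$. Let $k^\star(n)$ be the least $k$ for which some $(k,n^\upsilon)$-protocol achieves
\[
\|\widehat q_2-q_2^\star\|_{\rho_2}^2\le A\sqrt{(\log N)/n}
\]
with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass:main}. For all sufficiently large $n$,
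\[
\frac{\Lambda\log n}{1000}\ \le\ k^\star(n)\ \le\ 40\,\Lambda\log n .
\]
\end{theorem}

No one-step correction of a modular fit recovers the coupled guarantee within this budget, and neither does a Newton-type scheme with $O(\log\log n)$ rounds. On the other hand, the two datasets never have to be pooled.

\section{Related Work}

\paragraph{Reward transfer.} The model, the certificates and the benchmark \eqref{eq:rate} are due to \citet{hao}, the closest prior work. \citet{sk24} and \citet{villin} study when a recovered reward transfers. \citet{sk26} prove fast rates and a local minimax lower bound for IRL. To our knowledge, earlier work gives no lower bound on the feedback that reward transfer requires.

\paragraph{Offline estimation under realizability.} Estimation from a realizable primal--dual pair was developed by \citet{zhan}, \citet{huang} and \citet{uehara}. Inequality \eqref{eq:g1} is a symmetrized form of the quadratic growth used there and by \citet{hao}. Inequality \eqref{eq:g2} adapts the KL contraction of the adjoint Bellman operator \citep{fore} to finitely many tests and two different policies. Our source gadget uses the planted subsets of \citet{foster}, who also nest them across layers; see also \citet{jia}. Our construction must in addition keep both certificates in small classes.

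\paragraph{Communication lower bounds.} Alternating two-party chains come from \citet{arjevani}, following \citet{nesterov}. Their multi-round bounds restrict the form of the updates, and their unrestricted bound is for one round. \citet{salgia} show that a class of federated Q-learning algorithms needs about $1/(1-\gamma)$ rounds to gain from collaboration. Our pointer-chasing lemma is the argument of \citet{nisan} and \citet{yehudayoff}; permutation versions appear in \citet{bafna}. In distributed optimization, interaction is needed even when each party knows its own objective exactly. Here a source site that knew $P_1$ would need one short message, so the need for feedback is statistical.

\paragraph{Operator splitting.} Our protocol resembles Peaceman--Rachford splitting \citep{lions}, of which \citet{niwa} give a Bregman version. Because our sets are finite, we replace reflections by a Bregman form of the extension argument of \citet{kirszbraun}, followed by Maurey's sampling argument \citep{pisier}. The potential $\lambda lr^2+(8/\lambda)l\log l$ is the area-convex regularizer of \citet{sherman}.

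\section{Conclusion}

Under coupled realizability, information must flow from the target back to the source, although the population equations point only the other way. With a fixed number of short exchanges, the source sample must be exponential in the horizon. The coupled rate is recovered after $\Theta(\Lambda\log n)$ exchanges, and in the worst case no sooner.

\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Bafna et~al.(2019)]{bafna} M.~Bafna, B.~Ghazi, N.~Golowich and M.~Sudan. Communication-rounds tradeoffs for common randomness and secret key generation. \emph{SODA}, 2019.
\bibitem[Carlen et~al.(2006)]{cll} E.~Carlen, E.~Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl.\ Anal.}, 13, 2006.
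\bibitem[Foster et~al.(2022)]{foster} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Hao et~al.(2026)]{hao} G.-Y.~Hao, L.~van der Laan, A.~Bibaut and N.~Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.
\bibitem[Huang and Jiang(2022)]{huang} A.~Huang and N.~Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. \emph{NeurIPS}, 2022.
\bibitem[Jia et~al.(2024)]{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y.~Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Kirszbraun(1934)]{kirszbraun} M.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund.\ Math.}, 22, 1934.
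\bibitem[Lions and Mercier(1979)]{lions} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J.\ Numer.\ Anal.}, 16, 1979.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nisan and Wigderson(1993)]{nisan} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J.\ Comput.}, 22, 1993.
\bibitem[Niwa and Kleijn(2018)]{niwa} K.~Niwa and W.~B.~Kleijn. Bregman monotone operator splitting. arXiv:1807.04871, 2018.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem[Salgia and Chi(2024)]{salgia} S.~Salgia and Y.~Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.
\bibitem[Schlaginhaufen and Kamgarpour(2024)]{sk24} A.~Schlaginhaufen and M.~Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. \emph{NeurIPS}, 2024.
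\bibitem[Schlaginhaufen and Kamgarpour(2026)]{sk26} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem[Sherman(2017)]{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem[Uehara et~al.(2023)]{uehara} M.~Uehara, N.~Kallus, J.~D.~Lee and W.~Sun. Offline minimax soft-Q-learning under realizability and partial coverage. \emph{NeurIPS}, 2023.
\bibitem[van der Laan and Kallus(2026)]{fore} L.~van der Laan and N.~Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
\bibitem[Villin et~al.(2026)]{villin} V.~Villin, T.~Freihaut, A.~Schlaginhaufen, C.~Dimitrakakis, M.~Kamgarpour and G.~Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
\bibitem[Yehudayoff(2020)]{yehudayoff} A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combin.\ Probab.\ Comput.}, 29, 2020.
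\bibitem[Zhan et~al.(2022)]{zhan} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang and J.~D.~Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lower}}

In the appendices we write $\gamma,\tau,\kappa$ for $\gamma_2,\tau_2,\kappa_2$. In this one, the actions are $\{0,1\}$, the anchor $\mu$ always plays $0$, $g=0$, $C=3R/4$, and $\pi_{1,\rm ref}$ is uniform.

\subsection{The target cell}

A \emph{cell} has five states: $\mathsf{start}$, $\mathsf{gate}$, $\mathsf{sink}$, and the ports $\mathsf{in}$ and $\mathsf{out}$.
\begin{itemize}
\item The state $\mathsf{start}$ leads to $\mathsf{gate}$, and $\mathsf{sink}$ is absorbing.
\item At $\mathsf{gate}$, action $0$ leads to $\mathsf{sink}$ and action $1$ leads to a uniformly random port.
\item At a port, both actions lead to a uniformly random port.
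\end{itemize}
The reference policy is uniform except at the ports, where action $0$ has probability $p_0=\min\{1/2,\tau/(\kappa BH)\}$. The reward is $C+x$ at $(\mathsf{in},1)$, $C+y$ at $(\mathsf{out},1)$, and $C$ elsewhere.

The distribution $\varrho$ gives mass $1/\kappa$ to each of the four state--action pairs at the ports. It splits the rest equally among the other six pairs, so each of those has mass at least $1/9\ge1/\kappa$.

Let $q^{x,y}$ be the soft $q$-function of the cell, let $l^{x,y}$ be its certificate \eqref{eq:l2} under $\varrho$, and put $F(x,y)=\frac12\|q^{x,y}\|_\varrho^2$. Define
\[
\psi(x)=\tau\log\{p_0+(1-p_0)e^{x/\tau}\},\qquad U=CH+\tfrac{\gamma H}2\{\psi(x)+\psi(y)\}.
\]
Substitution in the Bellman equation shows that $q=q^{x,y}$ is given by
\begin{gather*}
q(\mathsf{sink},\cdot)=q(\mathsf{gate},0)=CH,\qquad q(\mathsf{gate},1)=q(\mathsf{in},0)=q(\mathsf{out},0)=U,\\
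q(\mathsf{in},1)=U+x,\qquad q(\mathsf{out},1)=U+y,\qquad
q(\mathsf{start},\cdot)=C+\gamma\tau\log\frac{e^{CH/\tau}+e^{U/\tau}}2 .
\end{gather*}
So $F$ is smooth and symmetric. Differentiating the Bellman equation gives $(I-\gamma P^{\pi_q})\partial_xq=\mathbf 1_{(\mathsf{in},1)}$, and similarly for $y$. Taking $h=\partial_xq$ and $h=\partial_yq$ in \eqref{eq:l2} yields
\begin{equation}\label{eq:grad}
F_x=(\varrho\, l^{x,y})(\mathsf{in},1),\qquad F_y=(\varrho\, l^{x,y})(\mathsf{out},1).
\end{equation}

\begin{lemma}[A slowly decaying matched sequence]\label{lem:chain}
There is $\zeta_0>0$, depending only on $(\gamma,\tau,R,\kappa)$, with the following property. For every $J\ge2$ and $\zeta\in(0,\zeta_0]$ there are $t_0,\dots,t_J\in[-\zeta,\zeta]$ such that $t_J=0$, $t_{J-1}\ge c\zeta e^{-100J/\Lambda}$ and
\begin{equation}\label{eq:match}
F_y(-t_{i-1},t_i)=F_x(-t_i,t_{i+1}),\qquad1\le i\le J-1 .
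\end{equation}
\end{lemma}

\begin{proof}
Let $A_\pm$ be the second derivative of $t\mapsto F(\pm t,t)$ at $0$. Using dots for derivatives in $t$, we have $A_\pm=\sum\varrho\,(\dot q^2+q\ddot q)$. At the origin $q\equiv CH=3B/4$. In both directions,
\[
\ddot U=\gamma Hp_0(1-p_0)/\tau\le1/(\kappa B).
\]
In the direction $(-t,t)$ we have $\dot U=0$. Hence $|\dot q|=1$ at $(\mathsf{in},1)$ and $(\mathsf{out},1)$, $\dot q=0$ elsewhere, and $0\le\ddot q\le\ddot U$. This gives $0<A_-\le3/\kappa$.

In the direction $(t,t)$ we have $\dot U=\gamma H(1-p_0)\ge H/4$, and no summand is smaller than before. The term $\dot q^2$ at $(\mathsf{gate},1)$ grows by $\dot U^2$. The term $\ddot q$ at $\mathsf{start}$ grows by $\gamma\dot U^2/(4\tau)$. Therefore
\[
A_+-A_-\ge\dot U^2\left(\frac19+\frac29\cdot\frac{3B}4\cdot\frac1{8\tau}\right)\ge\frac{\Lambda^2}{768\kappa}.
\]

At the origin $A_\pm=2F_{xx}\pm2F_{xy}$, so $F_{xy}>0$. Also $F_x=F_y$ there. By the implicit function theorem, \eqref{eq:match} defines a smooth map $\mathcal T:(t_i,t_{i+1})\mapsto(t_{i-1},t_i)$ near the origin, with $\mathcal T(0)=0$. Its linearization is $t_{i-1}=(2F_{xx}/F_{xy})t_i-t_{i+1}$, and
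\[
2<\frac{2F_{xx}}{F_{xy}}=2+\frac{4A_-}{A_+-A_-}\le2+\left(\frac{96}\Lambda\right)^2 .
\]
The eigenvalues are $e^{\pm\vartheta}$, where $2\cosh\vartheta=2F_{xx}/F_{xy}$. Since $2\cosh\vartheta\ge2+\vartheta^2$, we get $|\vartheta|\le96/\Lambda$.

Hence there are a norm $|\cdot|_*$ dominating the sup norm and a radius $\zeta_0$ such that $|\mathcal Tv|_*\le e^{100/\Lambda}|v|_*$ whenever $|v|_*\le\zeta_0$. Choose $t_{J-1}>0$ with $|(t_{J-1},0)|_*=\zeta e^{-100J/\Lambda}$, and apply $\mathcal T$ a total of $J-1$ times.
\end{proof}

\subsection{The hard family}

\paragraph{Parameters.} Let $J=k+2$, so that $L=2J-1$. Put
\[
p=1/\lceil1/(1-\gamma_1)\rceil,\qquad T=\lceil\log_K(20n_1)\rceil .
\]
Then $(1-\gamma_1)/2\le p\le\min\{1-\gamma_1,1/2\}$. Let $M\ge80n_1^2/p$ be a multiple of $1/p$.

Choose $\bar h\in(0,1]$, depending only on $R$, so that for all $|x|\le\bar h$ the probability $e^x/2$ lies in $[1/4,3/4]$ and has log-odds in $[-R/4,R/4]$. Take $t_0,\dots,t_J$ from Lemma~\ref{lem:chain} with
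\begin{equation}\label{eq:zeta}
\zeta=\min\{\zeta_0,R/4,\bar h\}\,\gamma_1^6\,(20n_1)^{-\alpha/2}.
\end{equation}
Since $\gamma_1^3=K^{-\alpha/2}$, we have $\zeta\le\bar h\gamma_1^{3T+3}$.

An instance is indexed by permutations $\sigma_1,\dots,\sigma_L$ of $[d]$ and a set $I\subset[M]$ of size $pM$. Its \emph{pointers} are $v_0=1$ and $v_j=\sigma_j(v_{j-1})$. Permutations act on $\omega\in\{0,1\}^d$ by $(\sigma\omega)_{\sigma(v)}=\omega_v$, so that
\begin{equation}\label{eq:bit}
(\sigma_j\omega)_{v_j}=\omega_{v_{j-1}} .
\end{equation}

\paragraph{States.} There are three kinds.
\begin{itemize}
\item \emph{Main} states $(i,\mathsf t,\omega)$, with $i\in[J]$, $\mathsf t$ one of the five cell states, and $\omega\in\{0,1\}^d$.
\item \emph{Ladder} states $(i,\omega,j,z)$, with $i\in[J-1]$, layer $j\in\{0,\dots,T\}$ and label $z\in[M]$. We call $(i,\omega)$ a ladder.
\item Two \emph{terminals}, $\oplus$ and $\ominus$.
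\end{itemize}

\paragraph{Target dynamics.} For each $(i,\omega)$, the four states $(i,\mathsf t,\omega)$ with $\mathsf t\ne\mathsf{out}$ and the state $(i,\mathsf{out},\sigma_{2i-1}\omega)$ form a copy of the cell. All other states are absorbing and have a uniform reference policy. Thus $P_2$ depends only on the odd-indexed permutations.

\paragraph{Source dynamics.} Terminals are absorbing. For $|x|\le\bar h$, let $\mathrm{Exit}(x)$ be the law on the terminals that gives $\oplus$ probability $(1+x/\bar h)/2$. For $i\le J-1$, the two \emph{entering pairs}
\[
\bigl((i,\mathsf{out},\omega),1\bigr)\qquad\text{and}\qquad\bigl((i+1,\mathsf{in},\sigma_{2i}\omega),0\bigr)
\]
lead to $(i,\omega,0,z)$ with $z$ uniform on $[M]$. Every other main pair leads to $\mathrm{Exit}(0)$. On the ladder $(i,\omega)$, put
\[
h_j=t_i\,\omega_{v_{2i-1}}\,\gamma_1^{-1}\{\gamma_1(1-p)^2\}^{-j}.
\]
From $(i,\omega,j,z)$, both actions behave as follows.
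\begin{itemize}
\item If $j=T$ or $z\in I$, move to $\mathrm{Exit}(h_j/\gamma_1)$.
\item Otherwise, with probability $1-p$ move to $(i,\omega,j+1,z')$ with $z'$ uniform on $I$. With probability $p$ move to $\mathrm{Exit}(-h_j/\{\gamma_1(1-p)\})$.
\end{itemize}
Since $1-p\ge\gamma_1$, every argument of $\mathrm{Exit}$ has absolute value at most $\zeta\gamma_1^{-3T-3}\le\bar h$.

\paragraph{Expert.} The policy $\pi_{b1}$ is uniform, with two exceptions. At $(1,\mathsf{in},\omega)$, the log-odds of action $1$ are $-t_0\omega_1$. At $\oplus$ and $\ominus$, action $0$ has probability $\frac12e^{(1-\gamma_1)\bar h}$ and $\frac12e^{-(1-\gamma_1)\bar h}$ respectively. Everywhere $\pi_{b1}\ge1/4$.

\paragraph{Sampling distributions.} The state marginal of $\rho_1$ puts mass $1/2$ uniformly on the main states and mass $1/8$ on each terminal. It puts mass $1/4$ on the ladder states, in proportion to $K^{-j}$. Actions follow $\pi_{b1}$.

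On main states, $\rho_2((i,\mathsf t,\omega),a)=\varrho(\mathsf t,a)/(2J2^d)$. Elsewhere $\rho_2$ has the state marginal of $\rho_1$ and uniform actions. None of $\rho_1,\rho_2,\pi_{b1},\pi_{2,\rm ref}$ depends on $(\sigma,I)$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\begin{proof}
We show that $q_1^\star,q_2^\star,l_1^\star,l_2^\star$ depend on $(\sigma,I)$ only through $(v_1,\dots,v_L)$. Collecting them over the family then gives classes of size at most $d^L$.

\emph{Source value.} We have $q_1^\star(\oplus,0)=\bar h=-q_1^\star(\ominus,0)$, so $\mu q_1^\star$ has mean $x$ under $\mathrm{Exit}(x)$. On layer $j$ of a ladder, $q_1^\star=h_j$ for every label and action. This is immediate if $j=T$ or $z\in I$. Otherwise it follows from
\[
\gamma_1(1-p)h_{j+1}-\frac p{1-p}h_j=h_j .
\]
Thus $q_1^\star=t_i\omega_{v_{2i-1}}$ on the two pairs entering the ladder $(i,\omega)$, and $q_1^\star=u$ on the other main pairs. Both $|u|$ and $|q_1^\star|$ are at most $2$.

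\emph{Reward.} We have $r^\star(s,0)=C$ and $r^\star(s,1)=C+q_1^\star(s,1)-q_1^\star(s,0)$. By \eqref{eq:bit}, the choice of expert and $t_J=0$, for every $i\in[J]$,
\[
r^\star((i,\mathsf{in},\omega),1)=C-t_{i-1}\omega_{v_{2i-2}},\qquad r^\star((i,\mathsf{out},\omega),1)=C+t_i\omega_{v_{2i-1}} .
\]
At a terminal, $r^\star(s,1)-C$ is the expert's log-odds. All other rewards equal $C$. So $R/2\le r^\star\le R$.

\emph{Target value and certificate.} By \eqref{eq:bit}, the copy $(i,\omega)$ has $(x,y)=\omega_{v_{2i-2}}(-t_{i-1},t_i)$. No target transition enters or leaves a copy, so $q_2^\star=q^{x,y}$ and $l_2^\star=l^{x,y}$ on it. Each main state can read the relevant bit from its own vector, at $v_{2i-1}$ for an output port and at $v_{2i-2}$ otherwise. Off the main states, both functions are the same in all instances.

\emph{Source certificate.} Let $\varphi(s)=\rho_2(s,1)l_2^\star(s,1)$, and define
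\[
l_1(s,1)=\varphi(s)/\rho_1(s,1),\qquad l_1(s,0)=-\varphi(s)/\rho_1(s,0).
\]
Then $\langle l_1,h\rangle_{\rho_1}=\langle l_2^\star,(I-\Pi_\mu)h\rangle_{\rho_2}$ for all $h$. Hence $l_1$ solves \eqref{eq:l1} provided that
\[
\sum_s\varphi(s)\{P_1(\cdot\mid s,1)-P_1(\cdot\mid s,0)\}=0 .
\]
The only nonzero terms come from the joined states $s=(i,\mathsf{out},\omega)$ and $\tilde s=(i+1,\mathsf{in},\sigma_{2i}\omega)$. Their braces are opposite, and by \eqref{eq:bit} they read the same bit. If the bit is $1$, then $\varphi(s)=\varphi(\tilde s)$ by \eqref{eq:grad} and \eqref{eq:match}. If it is $0$, equality follows from $F_x(0,0)=F_y(0,0)$. So $l_1^\star=l_1$, which depends only on the pointers.

\emph{Target coverage.} Under $\rho_2$ and under any $\mathsf d_2^\pi$, each copy has total mass $1/(2J2^d)$. Each of its pairs has at least a $1/\kappa$ fraction of this mass under $\rho_2$, and at least a $1/20$ fraction under $\rho_1$. At the other states, which are absorbing, the corresponding fractions are $1/2$ and $1/4$. This proves the three bounds on $\mathsf d_2^\pi$ and $\rho_2$. It also gives $|l_1^\star|\le20\ell$.

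\emph{Source coverage.} We count expected visits of the chain started from $\rho_1$. Main states are never entered. Layer $0$ of a ladder has mass at least $1/(8J2^d)$ and receives at most $1/(5J2^d)$, spread uniformly. In later layers, states with $z\notin I$ are never entered. Each of the states considered so far therefore has expected visits at most three times its own mass.

A state with $j\ge1$ and $z\in I$ then has expected visits at most $1+3K/p$ times its mass. Multiplying by $1-\gamma_1\le2p$ bounds all these state occupancy ratios by $7K$. The ratio at a terminal is at most $8\le7K$. Since $\pi_{b1}\ge1/4$, we get $\mathsf d_1^\mu\le28K\rho_1$.
\end{proof}

\subsection{What the source sample reveals}

\begin{lemma}[Hiding]\label{lem:hide}
Fix $\sigma$ and draw $I$ uniformly. The law of $\mathcal D_1$ is within total variation $1/10$ of a law that depends only on the even-indexed permutations.
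\end{lemma}

\begin{proof}
Replace each ladder label in $\mathcal D_1$ by a mark recording whether it lies in $I$. The marked dataset is independent of $I$. Given the marked dataset and $I$, the at most $2n_1$ labels are independent, and each is uniform on $I$ or on its complement. Two of them coincide with probability at most $2n_1^2/(pM)$.

After averaging over $I$, the law of the labels is invariant under permutations of $[M]$. Conditional on being distinct, they are therefore uniform over distinct tuples. Independent uniform labels have the same conditional law and obey the same collision bound. Replacing the labels by independent uniform ones thus changes the law of $\mathcal D_1$ by at most $4n_1^2/(pM)\le1/20$.

In the modified dataset the marks are unobserved. A transition from layer $j<T$ moves to layer $j+1$ with probability $(1-p)^2$. Otherwise it reaches a uniformly random terminal, because
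\[
p\,\frac{h_j}{\gamma_1}-(1-p)\,p\,\frac{h_j}{\gamma_1(1-p)}=0 .
\]
Some sample starts in layer $T$ with probability at most $n_1K^{-T}\le1/20$. At this further cost, send all such samples to $\mathrm{Exit}(0)$. The resulting law involves $\sigma$ only through the entering pairs, which use only the even-indexed permutations.
\end{proof}

\subsection{Pointer chasing}

\begin{lemma}\label{lem:pointer}
Let $\sigma_1,\dots,\sigma_L$ be independent and uniform. Give the source the even-indexed ones and the target the odd-indexed ones. After any $(k,b)$-protocol, the target guesses $v_{2k+2}$ with probability at most $1/d+L\sqrt{(b+L\log d)/d}$.
\end{lemma}

\begin{proof}
\citet{cll} prove that a $d\times d$ matrix with rows $f_1,\dots,f_d$ has permanent at most $d!\,d^{-d/2}\prod_v\|f_v\|_2$ in absolute value. Let $\nu$ be a law on permutations, let $\nu_v$ be the law of $\sigma(v)$ under $\nu$, and take $f_v=\sqrt{d\nu_v}$. Then $\prod_vf_v(\sigma(v))$ has mean at most $1$ under the uniform law. The variational formula for KL divergence gives
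\begin{equation}\label{eq:cll}
\tfrac12\sum_v\KL(\nu_v\|\mathrm{Unif})\le\KL(\nu\|\mathrm{Unif}).
\end{equation}

Fix the randomness of the protocol. Let $Z_t$ consist of the first $t$ messages and $v_0,\dots,v_{t-1}$, with $Z_0$ empty. Each value of $Z_t$ imposes separate conditions on the two inputs, so the inputs are independent given $Z_t$.

For $t\le2k+2$, let $Y_t$ be the input of the site that does not hold $\sigma_t$. This site sends message $t$, or makes the guess if $t=2k+2$. Both $v_{t-1}$ and that message or guess are functions of $(Z_{t-1},Y_t)$.

Let $\nu_{t,v}$ be the law of $\sigma_t(v)$ given $Z_{t-1}$. By conditional independence, the law of $v_t$ given $(Z_{t-1},Y_t)$ is $\nu_{t,v_{t-1}}$. For $t\le 2k+1$ this law is a function of $Z_t$, so it is also the law of $v_t$ given $Z_t$.

Put $e_t=\E\,\TV(\nu_{t,v_{t-1}},\mathrm{Unif})$, so that $e_1=0$. For $t\ge2$, replace the conditional law of $v_{t-1}$ given $Z_{t-1}$ by the uniform law. Then apply Pinsker's inequality, Jensen's inequality and \eqref{eq:cll}:
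\[
e_t\le e_{t-1}+\E\,\frac1d\sum_v\TV(\nu_{t,v},\mathrm{Unif})\le e_{t-1}+\sqrt{\frac{\mathrm I(\sigma_t;Z_{t-1})}d}.
\]
The mutual information is at most the entropy of $Z_{t-1}$, which is at most $b+L\log d$. The guess is correct with probability at most $1/d+e_{2k+2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b) and Corollary~\ref{cor:modular}}

\begin{proof}
Draw $(\sigma,I)$ uniformly. A source player holding the even-indexed permutations can sample the law in Lemma~\ref{lem:hide}. A target player holding the odd-indexed ones knows $P_2$. Condition \eqref{eq:budget} forces $d\ge400$. By Lemmas~\ref{lem:hide} and~\ref{lem:pointer}, any guess of $v=v_{2J-2}=v_{2k+2}$ computed from the output is correct with probability at most $1/400+1/5+1/10<1/3$.

Let $s_\omega=(J,\mathsf{in},\omega)$ and $t=t_{J-1}$. Then $q_2^\star(s_\omega,0)-q_2^\star(s_\omega,1)=t\omega_v$. Let $\widehat f(\omega)$ be the same contrast of $\widehat q_2$. Guess the index $v'$ that minimizes $\E_\omega(\widehat f-t\omega_{v'})^2$, with $\omega$ uniform.

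Distinct candidates are at squared distance $t^2/2$, so a wrong guess implies $\E_\omega(\widehat f-t\omega_v)^2\ge t^2/8$. Each pair $(s_\omega,a)$ has $\rho_2$-mass $1/(2J2^d\kappa)$. So with probability at least $2/3$,
\[
\|\widehat q_2-q_2^\star\|_{\rho_2}^2\ge\frac1{4J\kappa}\E_\omega(\widehat f-t\omega_v)^2\ge\frac{t^2}{32J\kappa}.
\]
The same probability bound must hold for some fixed instance. Now use $t\ge c\zeta e^{-100J/\Lambda}$, $J\le\Lambda e^{J/\Lambda}$, $J=k+2$ and \eqref{eq:zeta}.

For regret, bound the continuation value of $\pi$ by the optimal one after the first step. This gives
\[
V_2^{\pi_2^\star}(s)-V_2^\pi(s)\ge\tau\KL(\pi\|\pi_2^\star)(s)\ge2\tau\{\pi(1\mid s)-\pi_2^\star(1\mid s)\}^2 .
\]
Here $\pi_2^\star(1\mid s_\omega)=\psi'(-t\omega_v)$ is a known affine function of the bit $\omega_v$. Its slope has absolute value at least $ct$, because $\psi''$ is bounded below on $[-1,1]$. Decoding $v$ from $\widehat\pi_2(1\mid s_\omega)$ in the same way gives $\mathrm{Reg}(\widehat\pi_2)\ge ct^2/J$.

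For the corollary, $K=2$ and $\gamma_1\ge1/2$ give $\alpha\le12(1-\gamma_1)$. Part (b) then forces $\varepsilon\ge c\,e^{-201k/\Lambda}(20n_1)^{-12(1-\gamma_1)}$. Solve for $n_1$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

We write $X\lessapprox Y$ for $X\le Y+c\epsilon$, and $X\approx Y$ for $|X-Y|\le c\epsilon$.

\subsection{Proof of Lemma~\ref{lem:geometry}}

\begin{proof}
There are at most $N^2+14N^6$ tests, and all their integrands are bounded by a constant. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every sample mean is within $\epsilon$ of its expectation. On this event the true functions pass all tests. Every surviving candidate has population residuals in $[-2\epsilon,2\epsilon]$.

\emph{Source set.} For $q_1\in\mathcal V$, equation \eqref{eq:l1} with $h=q_1-q_1^\star$ gives
\[
|\langle l_2^\star,r[q_1]-r^\star\rangle_{\rho_2}|=|\langle l_1^\star,u+\gamma_1P_1^\mu q_1-q_1\rangle_{\rho_1}|\le2\epsilon .
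\]
So $w^\star\in\mathcal W_1$. The bound $|G|\le4\epsilon$ follows from the definition of $\mathcal W_1$.

\emph{Target set.} Fix $z,z'\in\mathcal Z$, and let $\Delta$ denote unprimed minus primed. Write $\pi=\pi_q$ and $\pi'=\pi_{q'}$. Define the statewise divergences $\chi=\KL(\pi\|\pi')$ and $\chi'=\KL(\pi'\|\pi)$, and put $\mathcal K=\gamma\E[l\chi^++l'\chi'^+]\ge0$. The softmax formula gives $\tau\chi=\pi\Delta q-\Delta\Omega$, so $0\le\tau\chi\le2\|\Delta q\|_\infty\le B$.

Subtracting the primal residuals of $z$ and $z'$ gives, for each $f$ in \eqref{eq:tests},
\begin{equation}\label{eq:Y}
\E[f\Delta r]\approx\E[fY],\qquad Y=\Delta q-\gamma(\pi\Delta q)^++\gamma\tau\chi^+ .
\end{equation}
Take $f=l$ and use $\mathcal E_z^{\rm d}(\Delta q)\approx0$. This gives $\E[l\Delta r]\approx\E[q\Delta q]+\gamma\tau\E[l\chi^+]$. Adding the same relation with $z$ and $z'$ exchanged yields
\begin{equation}\label{eq:G}
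G\approx\|\Delta q\|_{\rho_2}^2+\tau\mathcal K,
\end{equation}
which proves \eqref{eq:g1}.

Next let $h=\log(l/l')$. For $x,y>0$ and real $t$, we have $xt\le x\log(x/y)-x+ye^t$. Apply this with $x=l(s,a)\pi(a'\mid s')$, $y=l'(s,a)\pi'(a'\mid s')$ and $t=h(s',a')$, and sum over $a'$. Apply it also with $x=q$, $y=q'$ and $t=h$. We obtain
\[
l(\pi h)^+\le lh+l\chi^+-l+l'(\pi'e^h)^+,\qquad qh\le q\log(q/q')-q+q'e^h .
\]
Substitute these bounds into $\mathcal E_z^{\rm d}(h)\approx0$:
\[
(1-\gamma)\E[lh]\lessapprox\gamma\E[l\chi^+]+\E[q\log(q/q')]-\E[\gamma l+q]+\E[\gamma l'(\pi'e^h)^++q'e^h].
\]
The last two expectations are both $\approx\E[l]$, because $\mathcal E_z^{\rm d}(1)\approx0$ and $\mathcal E_{z'}^{\rm d}(l/l')\approx0$. Symmetrize and use $q,q'\ge B/2$:
\[
\E[\Delta l\log(l/l')]\lessapprox H\Bigl\{\mathcal K+\frac2B\|\Delta q\|_{\rho_2}^2\Bigr\}\le\frac{2H(1+B/\tau)}B\bigl\{\|\Delta q\|_{\rho_2}^2+\tau\mathcal K\bigr\}.
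\]
The coefficient equals $2\Lambda^2/\ell$, so \eqref{eq:G} gives \eqref{eq:g2}.

Finally, take $f=l\Delta r$ in \eqref{eq:Y} and use $2Y\Delta r\le Y^2+(\Delta r)^2$. This gives $\E[l(\Delta r)^2]\lessapprox\E[lY^2]$. By Jensen's inequality and $\tau\chi\le B$,
\[
Y^2\le3(\Delta q)^2+3\gamma\bigl(\pi(\Delta q)^2\bigr)^++3\gamma B\tau\chi^+ .
\]
Since $\mathcal E_z^{\rm d}((\Delta q)^2)\approx0$ and $q\ge0$, we have $\gamma\E[l(\pi(\Delta q)^2)^+]\lessapprox\E[l(\Delta q)^2]\le\ell\|\Delta q\|_{\rho_2}^2$. Symmetrizing gives
\[
\E[(l+l')(\Delta r)^2]\lessapprox12\ell\|\Delta q\|_{\rho_2}^2+3B\tau\mathcal K .
\]
Now \eqref{eq:g3} follows from \eqref{eq:G} and $B\le\ell$.
\end{proof}

\subsection{The two potentials}

Assumption~\ref{ass:main} gives $B/\tau\le\kappa H^2$ and $\kappa\ge1$. Hence
\[
\lambda R=\tfrac13\sqrt{(1+B/\tau)/(\kappa H^2)}\le\tfrac12 .
\]
The pointwise Hessian of $\Phi_\pm$ has diagonal part $\Sigma=\mathrm{diag}(2\lambda l,\,8/(\lambda l))$ and off-diagonal entry $2\lambda r\pm1$. That entry is at most $2$ in absolute value, which is half the geometric mean of the diagonal entries. So the Hessian lies between $\frac12\Sigma$ and $\frac32\Sigma$.

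The entries of $\Sigma$ vary by a factor of at most $2\kappa H$ on $\mathcal W$. Hence there is a fixed norm $\|(r,l)\|_\circ^2=c_1\|r\|_{\rho_2}^2+c_2\|l\|_{\rho_2}^2$, with constants $c_1,c_2>0$, in which both $\Phi_\pm$ are $1$-strongly convex and $6\kappa H$-smooth.

For a finitely supported law $\nu$ on $\mathcal W$ with mean $\bar w$, let $\mathcal J_\pm(\nu)=\E_\nu\Phi_\pm-\Phi_\pm(\bar w)$. For all $w\in\mathcal W$,
\begin{equation}\label{eq:bv}
\E_{v\sim\nu}D_\pm(v,w)=\mathcal J_\pm(\nu)+D_\pm(\bar w,w)\ge\mathcal J_\pm(\nu).
\end{equation}

\begin{lemma}[Comparison of Jensen gaps]\label{lem:gaps}
On the event of Lemma~\ref{lem:geometry}, $\mathcal J_+(\nu)\lessapprox\mathcal J_-(\nu)$ for every $\nu$ on $\mathcal W_1$, and $\mathcal J_-(\nu)\lessapprox\theta\mathcal J_+(\nu)$ for every $\nu$ on $\mathcal W_2$.
\end{lemma}

\begin{proof}
Since $\Phi_+-\Phi_-=2\langle r,l\rangle_{\rho_2}$, we have $\mathcal J_+-\mathcal J_-=\E_{\nu\otimes\nu}G$. This gives the first claim.

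For $w,w'\in\mathcal W_2$, integrate the Hessian bound along the segment between them, and use \eqref{eq:g2} and \eqref{eq:g3}:
\begin{align*}
D_+(w,w')+D_+(w',w)&\le\tfrac32\E_{\rho_2}\bigl[\lambda(l+l')(\Delta r)^2+(8/\lambda)\Delta l\log(l/l')\bigr]\\
&\lessapprox\tfrac32(4\Lambda+48\Lambda)G=78\Lambda G .
\end{align*}
Average over $\nu\otimes\nu$ and apply \eqref{eq:bv}. This gives $\mathcal J_+\lessapprox39\Lambda(\mathcal J_+-\mathcal J_-)$, which is the second claim.
\end{proof}

\subsection{A sparse extension lemma}

\begin{lemma}\label{lem:extend}
Let $(D,\mathcal J)$ and $(D',\mathcal J')$ be the divergences and Jensen gaps of $\Phi_+$ and $\Phi_-$, in either order. Let $\mathcal U\subset\mathcal W$ be finite and nonempty, and let $\vartheta>0$ and $\xi\ge0$. Suppose $\mathcal J(\nu)\le\vartheta\mathcal J'(\nu)+\xi$ for all $\nu$ on $\mathcal U$. Then for every $w\in\mathcal W$, some average $\widetilde w$ of $m$ members of $\mathcal U$ satisfies
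\[
D(v,\widetilde w)\le e^{3\eta}\{\vartheta D'(v,w)+\xi\}\qquad\text{for all }v\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Put $\vartheta'=(1+2\eta)\vartheta$. Let $\nu$ maximize $\mathcal J(\nu)-\vartheta'\E_\nu D'(\cdot,w)$ over laws on $\mathcal U$, and let $\bar w$ be its mean. The derivative toward the point mass at $v$ is nonpositive, so
\[
D(v,\bar w)-\mathcal J(\nu)\le\vartheta'D'(v,w)-\vartheta'\E_\nu D'(\cdot,w).
\]
By \eqref{eq:bv} and the hypothesis, $\vartheta'\E_\nu D'(\cdot,w)\ge(1+2\eta)\{\mathcal J(\nu)-\xi\}$. Therefore
\begin{equation}\label{eq:slack}
D(v,\bar w)+2\eta\mathcal J(\nu)\le(1+2\eta)\{\vartheta D'(v,w)+\xi\}.
\end{equation}

Strong convexity gives $\E_{v\sim\nu}\|v-\bar w\|_\circ^2\le2\mathcal J(\nu)$. So some average $\widetilde w$ of $m$ independent draws from $\nu$ has $\|\widetilde w-\bar w\|_\circ^2\le2\mathcal J(\nu)/m$. Let $\Phi$ be the potential of $D$. The three-point identity and smoothness give, for every $v\in\mathcal U$,
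\begin{align*}
D(v,\widetilde w)&=D(v,\bar w)+D(\bar w,\widetilde w)+\langle\nabla\Phi(\bar w)-\nabla\Phi(\widetilde w),v-\bar w\rangle\\
&\le D(v,\bar w)+\frac{6\kappa H}m\mathcal J(\nu)+\frac{12\kappa H}{\sqrt m}\sqrt{\mathcal J(\nu)D(v,\bar w)}\\
&\le(1+\eta)D(v,\bar w)+2\eta\mathcal J(\nu).
\end{align*}
Combine this with \eqref{eq:slack} and $(1+\eta)(1+2\eta)\le e^{3\eta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Work on the event of Lemma~\ref{lem:geometry}. By Lemmas~\ref{lem:gaps} and~\ref{lem:extend}, both minima that define the messages are at most $c\epsilon$. Since $w^\star\in\mathcal W_1\cap\mathcal W_2$,
\[
D_+(w^\star,w_t')\lessapprox e^{3\eta}D_-(w^\star,w_t),\qquad D_-(w^\star,w_{t+1})\lessapprox\theta e^{3\eta}D_+(w^\star,w_t').
\]
We have $\theta e^{6\eta}\le e^{-1/(78\Lambda)}$, and the divergences are bounded on $\mathcal W$. Summing the geometric series gives $D_+(w^\star,w_k')\le c\{e^{-k/(78\Lambda)}+\epsilon\}$.

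The selected pair $\widehat w$ has $D_+(\widehat w,w_k')\le D_+(w^\star,w_k')$. By strong convexity, $\|\widehat w-w^\star\|_\circ^2\le8D_+(w^\star,w_k')$. Apply \eqref{eq:g1} to the selected and true triples, and use $G\le c\|\widehat w-w^\star\|_\circ^2$.
\end{proof}

\section{Proof for Section~\ref{sec:rounds}}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/2$ and $k=\lceil39\Lambda\log n\rceil$. Then $e^{-k/(78\Lambda)}\le n^{-1/2}$. The protocol sends at most $c\log n\log N\le n$ bits for large $n$.

For the lower bound, suppose $k\le\Lambda(\log n)/1000$. Take $K=\max\{2,\gamma_1^{-48}\}$, so that $\alpha\le1/8$. Take $d=\lfloor N^{1/L}\rfloor$, which is at least $\exp\{c(\log n)^2\}$. Then \eqref{eq:budget} holds with $b=n^\upsilon$ for large $n$. By Theorem~\ref{thm:lower}, on some instance the squared error is at least $c\gamma_1^{12}n^{-0.326}$ with probability at least $2/3$. For large $n$ this exceeds $An^{-3/8}\ge A\sqrt{(\log N)/n}$.
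\end{proof}

\section{Limitations and Future Work}

The results concern the certificate with $\beta=0$. If $\mathcal L_1$ also contains the modular certificate, the source alone can estimate the reward \citep{hao}, and our lower bound does not apply. We have not determined the round complexity for $\beta>0$, and we do not claim that the exponent $\alpha$ is optimal.

The hard states carry $d$ bits, so the communication budget is too small to transmit raw observations. Some restriction of this kind is necessary, since otherwise the source could send its dataset. The protocol uses a known $\rho_2$ and a reward shifted away from zero, and its local computation enumerates the classes. Whether the same number of rounds suffices when $\rho_2$ is available only through the target sample remains open.

\end{document}
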